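# Locus Covers for Embedding Metrics: Sharp Thresholds and the Cost of Not Normalizing

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on a few classes can be made to output other classes by taking the Fréchet mean of its predictions in a metric on the labels. That metric often comes from class embeddings. High-dimensional embeddings are nearly equidistant, however, and exactly equidistant labels allow no new class to be output. We ask how many classes must be observed before every class becomes a possible output, and we answer this for $N$ independent Gaussian embeddings in $\mathbb R^d$. (i) If the embeddings are normalized, the number is $(1+o(1))\sqrt{2\pi d}$ when $N\ge3\sqrt d$ and $\log N\ll\sqrt d$. We also find its sharp asymptotics whenever $\log N\gg\sqrt d$. (ii) If they are not normalized, the number is $N^{8/9+o(1)}$ when $\log d\ll\log N\ll d$, although the two metrics agree up to scale and a factor $1+o(1)$. (iii) A simple sign classifier attains the threshold $\sqrt{2\pi d}$. For polynomial $N$, a softmax classifier at its best temperature needs $(e+o(1))\sqrt{d\log d}$ classes.

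## 1 Introduction

Label spaces are often much larger than the set of classes for which training data exist. The Loki adaptor of Roberts et al. [1] bridges this gap with a metric on the labels. It treats a classifier's probabilities as weights on the observed classes and returns their Fréchet mean, which may be an unobserved class. A set of observed classes is a *locus cover* if every label can arise in this way. Roberts et al. find the smallest covers of trees and grids. They also show that when all labels are equidistant, every label must be observed.

Several of their experiments use a different kind of metric: Euclidean distance between class embeddings. How many classes must be observed then? The question is delicate, because generic vectors in high dimension are almost equidistant. Any ability to predict a new class must come from the small fluctuations in their distances.

We answer the question for independent isotropic embeddings. For unit vectors, the fluctuations are enough. Unless the label space is extremely large, there is an all-or-nothing transition at $\sqrt{2\pi d}$ observed classes. Just above it, a random set covers everything. Just below it, even the best set reaches only $O(\log N)$ new labels.

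For the same vectors without normalization, the picture changes completely. Short vectors capture the predictions, and a cover needs about $N^{8/9}$ classes, or more in higher dimension. Randomly chosen classes do not form a cover until almost all have been observed.

Finally, we ask whether a classifier can produce the required weights from a noisy input. We find the threshold for the best classifier and the larger threshold for softmax.

## 2 Background

We fix notation and then place the question among earlier results.

**Problem Setting.** The label space $\mathcal Y\subset\mathbb R^d$ has $N$ elements and the Euclidean metric. The observed classes are $\Lambda=\{\lambda_1,\dots,\lambda_K\}\subseteq\mathcal Y$. We write $L=\log N$, with natural logarithms. All limits have $d\to\infty$ and $N=N(d)\to\infty$, and "w.h.p." means with probability tending to one.

**Locus of the Fréchet Mean.** For a probability vector $w$ on $\Lambda$, Loki outputs an element of
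$$
m_\Lambda(w)=\arg\min_{y\in\mathcal Y}\sum_{i=1}^K w_i\|y-\lambda_i\|^2 .
$$
The *locus* is $\Pi(\Lambda)=\bigcup_w m_\Lambda(w)$ [1, 2]. We say that $\Lambda$ *reaches* $y$ if $y\in\Pi(\Lambda)$, and *identifies* $y$ if $m_\Lambda(w)=\{y\}$ for some $w$. Both properties persist when $\Lambda$ grows, and observed labels are always identified.

Following [1], $\Lambda$ is a *locus cover* if it reaches every label, and an *identifying cover* if it identifies every label. Let $\kappa\le\kappa_{\rm id}$ be the minimum sizes of these two kinds of cover.

### 2.1 Relation to Prior Work

**Zero-Shot Learning.** Computing $\kappa$ or $\kappa_{\rm id}$ is NP-hard in general [1]. For unit embeddings, Loki coincides with ConSE [3] when all weights are kept and observed labels remain candidates. The authors of [3] report that keeping those candidates lowers top-1 accuracy on unseen classes from 9.4% to 0.3%. Chao et al. [4] study this bias and correct it by changing the decision rule. *We determine how many observed classes it takes to overcome the bias with the rule unchanged.*

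**Hubness.** In high dimension, points near the center of a dataset are the nearest neighbors of many queries [5]. Such hubs harm zero-shot prediction [6, 7], and centering and normalizing are known to help nearest-neighbor classifiers [8]. *The mechanism is therefore familiar. Our contribution is its cost in observed classes.*

**Random Polytopes.** When $\log N\gg\sqrt d$, our problem is governed by whether a projection of the labels is in convex position. The constants at the two ends of that range have appeared before: $2e$ in the neighborliness thresholds of Donoho and Tanner [9], and $2^{d/2}$ in the work of Bárány and Füredi on random points in a ball [10]. See [11] for related thresholds. *A cover must in addition be chosen from among the labels, use nonnegative weights, and outscore its own members.* We know of no earlier thresholds for this problem.

## 3 Framework

We first rewrite the prediction rule and then define the two models that we compare.

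### 3.1 Loki as Nearest-Neighbor Search

Put $p=\sum_i w_i\lambda_i$. The Fréchet objective equals $\|y-p\|^2$ plus a term independent of $y$. Hence
$$
m_\Lambda(w)=\arg\max_{y\in\mathcal Y}\ \Big(\langle p,y\rangle-\tfrac12\|y\|^2\Big). \tag{1}
$$
Thus $\Lambda$ is a locus cover exactly when its convex hull meets every Voronoi cell of $\mathcal Y$. For unit embeddings the last term is constant. In that case we call $\langle p,y\rangle$ the *score* of $y$, and the weights may be rescaled freely.

### 3.2 Raw and Normalized Embeddings

Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_d)$ vectors. The *raw model* has labels $x_i$. The *normalized model* has labels $u_i=x_i/\|x_i\|$. An observed set is *passive* if its indices are chosen independently of the embeddings.

If $L=o(d)$, then w.h.p. all distances in either model are equal up to a factor $1+O(\sqrt{L/d})$. Both models are thus vanishing perturbations of the complete graph, for which $\kappa=N$ [1].

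## 4 Theoretical Results

We address three questions.

1. How many observed classes does the normalized model need?
2. What changes when normalization is skipped?
3. Can a classifier find the necessary weights?

Proofs are in Appendix A.

### 4.1 Normalized Embeddings

Define $\psi(k)=k(1-k)^{1/k-1}$ for $0<k<1$, and $\psi(1)=1$. This is an increasing bijection of $(0,1]$.

**Theorem 4.1 (Minimum covers, normalized model).** *Let $N\ge3\sqrt d$. W.h.p., both $\kappa$ and $\kappa_{\rm id}$ are*

*(a) $(1+o(1))\sqrt{2\pi d}$, if $L=o(\sqrt d)$;*

*(b) $\Theta(\sqrt d)$, if $L=\Theta(\sqrt d)$;*

*(c) $(1+o(1))\,kd$, where $\psi(k)=\min\{N^{2/d}-1,\,1\}$, if $L/\sqrt d\to\infty$.*

Part (c) gives $(2e+o(1))\log N$ when $\sqrt d\ll L\ll d$, and $(1+o(1))d$ when $N\ge2^{d/2}$. Its cover consists of a passive set together with about $\sqrt d$ labels chosen to cancel the sum of that set. This cancellation in effect permits negative weights.

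In the range of part (a), choosing classes carefully does not move the threshold.

**Theorem 4.2 (All or nothing).** *In the normalized model, let $L=o(\sqrt d)$ and fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) Every set of size at most $(1-\varepsilon)\sqrt{2\pi d}$ reaches only $O(L/\varepsilon^2)$ unobserved labels. A passive set of such a size reaches none.*

*(b) A passive set of size at least $(1+\varepsilon)\sqrt{2\pi d}$ is an identifying cover.*

To see where the constant comes from, scale the weights so that the largest is one. The observed class carrying that weight scores about one. An unobserved label $y$ scores at most $\sum_i\langle\lambda_i,y\rangle_+$, which is about $K/\sqrt{2\pi d}$.

### 4.2 Raw Embeddings

Define the *level* of a raw label by
$$
\alpha(y)=\frac{\|y\|^2-d}{2\sqrt{dL}} .
$$
When $L=o(d)$, the levels range from about $-1$ to about $1$, and most are near zero. The next theorem says that the locus is essentially a ball about the origin.

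**Theorem 4.3 (Shape of the raw locus).** *In the raw model, let $L=o(d)$ and fix $s>0$ and $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) A passive set of size at least $\sqrt d\,N^{s^2/2}$ identifies every label of level at most $s-1-\varepsilon$.*

*(b) Every nonempty set $\Lambda$ of size at most $\sqrt d\,N^{s^2/2}$ reaches fewer than $|\Lambda|$ unobserved labels of level at least $s-1+\varepsilon$.*

A good cover therefore reaches the short labels indirectly and observes the long ones directly. Balancing these two costs gives the exponent.

**Corollary 4.4 (Minimum covers, raw model).** *Let $L=o(d)$ and $\log d/\log N\to\gamma\in[0,1)$. Put $a=(\sqrt{4-3\gamma}-1)/3$, and fix $\varepsilon\in(0,1/2)$. The following hold w.h.p.*

*(a) Both $\kappa$ and $\kappa_{\rm id}$ are $N^{1-a^2+o(1)}$. For $\gamma=0$ this is $N^{8/9+o(1)}$.*

*(b) A passive set of size at least $\sqrt d\,N^{1/2+\varepsilon}$ identifies $(1-o(1))N$ labels. Every set of size at most $\sqrt d\,N^{1/2-\varepsilon}$ reaches $o(N)$ labels.*

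*(c) A passive set of size at most $(1-\varepsilon)N$ is not a locus cover.*

For example, when $N=d^2$, normalization lowers the minimum cover size from about $N^{0.96}$ to $\Theta(N^{1/4})$.

### 4.3 From Reachable Labels to Correct Predictions

A cover guarantees that suitable weights exist, but a given classifier may not produce them. We now model the input as well.

In the normalized model, take a passive set of size $K<N$ and an unobserved label $y$ with a prescribed index. Fix $\tau\in(0,1]$. The input $q$ is uniform among unit vectors with $\langle q,y\rangle=\tau$, independently of the other labels. A *classifier* is any measurable map from $(q,\lambda_1,\dots,\lambda_K)$ to weights. Its *accuracy* is the probability that Loki outputs $y$.

The *sign classifier* puts equal weight on the classes with $\langle q,\lambda_i\rangle>0$, and uses arbitrary weights if there are none. The resulting vector $p$ is a form of the linear estimator from one-bit compressed sensing [12]. The *softmax classifier* has $w_i\propto\exp(\beta\langle q,\lambda_i\rangle)$.

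**Theorem 4.5 (Zero-shot accuracy).** *Let $N\le d^{O(1)}$ and fix $\varepsilon\in(0,1)$.*

*(a) If $K\le(1-\varepsilon)\sqrt{2\pi d}/\tau$, every classifier has accuracy $o(1)$. If $K\ge(1+\varepsilon)\sqrt{2\pi d}/\tau$, the sign classifier has accuracy $1-o(1)$.*

*(b) Suppose $\tau K/\sqrt{d\log d}\to b\in(0,\infty)$. If $b<e$, softmax has accuracy $o(1)$ for every $\beta=\beta(d)\ge0$. If $b>e$, it has accuracy $1-o(1)$ for $\beta=\sqrt{d/\log d}$.*

## 5 Conclusion

Nearly equidistant labels can have very small locus covers, but their size depends on vanishing details of the metric. For isotropic embeddings, normalization makes the difference between $\sqrt{2\pi d}$ observed classes and a large power of $N$. An explicit classifier attains the smaller threshold.

---

Appendix A collects standard tools and then gives the proofs. Appendix B states the limitations of the results.

## A Deferred Proofs

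The letters $c,C$ denote positive absolute constants. Asymptotic notation may depend on fixed parameters such as $\varepsilon$, $s$ and $\tau$.

### A.1 Standard Facts

**(F1)** Let $\xi_1,\dots,\xi_n$ be independent uniform unit vectors in dimension $d$ or $d-1$. Suppose $|h_i(\xi)|\le|\langle\xi,z\rangle|$ for a fixed $z$ with $\|z\|\le1$. Then $\sum_ih_i(\xi_i)$ deviates from its mean by $t$ or more with probability at most $2e^{-cdt^2/n}$ [13, §§2.6, 3.4]. In particular, w.h.p. all pairs of distinct normalized labels have inner product $O(\sqrt{L/d})$.

**(F2)** An $\ell$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by $t$ or more with probability at most $2e^{-cdt^2/\ell^2}$ [13, §5.1].

**(F3)** For $K\le d$, the singular values of a $d\times K$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$ [14].

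**(F4)** For $1\le K<d$, let $Z_K$ be the squared length of the projection of a uniform unit vector onto a fixed $K$-dimensional subspace. Put
$$
E_K(t)=\Big(\frac{t}{K/d}\Big)^{K/2}\Big(\frac{1-t}{1-K/d}\Big)^{(d-K)/2}
=(1-t)^{d/2}\Big(\frac{t}{(1-t)\,\psi(K/d)}\Big)^{K/2}.
$$
Let $1/d\le t\le3/4$. Then $\Pr(Z_K\le t)$ for $t\le K/d$, and $\Pr(Z_K\ge t)$ for $t\ge K/d$, lie between $d^{-C}E_K(t)$ and $E_K(t)$.

The upper bound is [15, Lemma 2.2]. For the lower bound, Stirling's formula shows that the $\mathrm{Beta}(K/2,(d-K)/2)$ density of $Z_K$ is at least $d^{-C}E_K$. Integrate over an adjacent interval of length $d^{-3}$, on which $\log E_K$ varies by $O(1)$. Taking $K=1$ shows that a cap $\{z:\langle\theta,z\rangle>\sqrt t\}$ has measure $(1-t)^{d/2}$ up to a factor $d^{O(1)}$.

**(F5)** An independent sample of size at least $C\mu^{-1}\big(D\log(2/\mu)+\log(2/\delta)\big)$ meets every set of measure at least $\mu$ in a family of VC dimension $D$, with probability at least $1-\delta$ [16]. Sets in $\mathbb R^d$ defined by one strict quadratic inequality have $D=O(d^2)$.

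**(F6)** For centered jointly Gaussian variables, $\Pr(\max_j|g_j|\le t)\ge\prod_j\Pr(|g_j|\le t)$ [17].

**(F7)** An origin-symmetric convex body $Q$ and its polar satisfy $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\le\operatorname{vol}(\mathbb B)^2$, where $\mathbb B$ is the unit ball. This is the Blaschke–Santaló inequality [18].

Finally, for a uniform unit vector $u$ and any unit vector $q$, we write
$$
m=\mathbb E\langle u,q\rangle_+=\frac{1+o(1)}{\sqrt{2\pi d}} .
$$

### A.2 Proof of Theorem 4.2 (All or Nothing)

**Lemma A.1 (Comparison with the best observed class).** *Let $U$ have unit columns $\lambda_1,\dots,\lambda_K$, with $\|U^\top U-I\|\le\delta\le1/2$. Define*
$$
f(x)=\|(U^\top x)_+\|_1+2\delta\sqrt K\,\|U^\top x\|_2 .
$$
*For a probability vector $w$, put $p=Uw$ and $t=\max_i\langle p,\lambda_i\rangle$. Then $t>0$, $\|p\|\le t\sqrt{2K}$, and $\langle p,x\rangle\le t f(x)$ for every $x$.*

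*Proof.* Let $G=U^\top U$. Every entry of $Gw$ is at most $t$, so
$$
\frac1{2K}\le\frac{\|w\|_2^2}{2}\le w^\top Gw=\|p\|^2\le t .
$$
Thus $t>0$ and $\sqrt t\le t\sqrt{2K}$. This bounds $\|p\|$ and gives $\|w\|_2\le2t\sqrt K$. With $v=(U^\top x)_+$,
$$
\langle p,x\rangle\le\langle w,v\rangle=\langle Gw,v\rangle+\langle(I-G)w,v\rangle\le t\|v\|_1+\delta\|w\|_2\|v\|_2\le tf(x).\qquad\square
$$

The function $f$ is $3\sqrt K$-Lipschitz, and its mean on the sphere is at most $Km+2\delta K/\sqrt d$. Suppose $K=O(\sqrt d)$ and $\delta=o(1)$. Then (F2) gives, for fixed $\eta>0$, large $d$ and a uniform unit vector $x$,
$$
\Pr\big(f(x)\ge K/\sqrt{2\pi d}+\eta\big)\le2e^{-c\eta^2d/K}. \tag{2}
$$

**Lemma A.2 (Sign weights).** *Let $\Lambda$ be passive of size $K$, and let $q$ be a unit vector. Assume that the observed vectors are independent of the pair consisting of $q$ and the unobserved vectors. Put $p=\sum_{\lambda\in\Lambda}\mathbf 1\{\langle\lambda,q\rangle>0\}\lambda$. With probability at least $1-2Ne^{-c\eta^2K}$, every label $z$ satisfies*
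$$
|\langle p,z\rangle-Km\langle q,z\rangle|\le\eta Km+\mathbf 1\{z\in\Lambda\}.
$$

*Proof.* Condition on $q$ and $z$. By rotational symmetry, each term of $\langle p,z\rangle$ with $\lambda\ne z$ has mean $m\langle q,z\rangle$. Apply (F1) to these terms with $t=\eta Km$. The term $\lambda=z$, if present, differs from $m\langle q,z\rangle$ by at most one. Take a union bound over $z$. $\square$

**Part (a).** Apply (F3) with $t=2\sqrt{KL}$ to every index set of each size $K\le3\sqrt d$, and take a union bound. Column norms lie between the extreme singular values, so normalizing the columns gives
$$
\|U^\top U-I\|\le\delta=O\big((L/\sqrt d)^{1/2}\big)=o(1)
$$
for all these sets w.h.p. By Lemma A.1, such a set can reach $y$ only if $f(y)\ge1$.

Fix an index set of size at most $(1-\varepsilon)\sqrt{2\pi d}$. Condition on its vectors, and assume that they satisfy this Gram bound. The events $f(y)\ge1$ are independent over unobserved $y$. By (2), each has probability at most $2e^{-c\varepsilon^2\sqrt d}=o(1/N)$. This proves the claim for passive sets.

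The probability that some set satisfies the Gram bound and has $r$ such labels is at most
$$
N^{3\sqrt d}\big(2Ne^{-c\varepsilon^2\sqrt d}\big)^r .
$$
This tends to zero for $r=\lceil CL/\varepsilon^2\rceil$.

**Part (b).** Apply Lemma A.2 with $q=y$ for every unobserved $y$. The total failure probability is at most $2N^2e^{-c\eta^2K}=o(1)$. By (F1), all inner products between distinct labels are at most $\eta$ w.h.p. Then $y$ scores at least $(1-\eta)Km$, and every other label scores at most $1+2\eta Km$. So $y$ is identified whenever
$$
(1-3\eta)Km>1. \tag{3}
$$
This holds for $\eta=\varepsilon/10$ and large $d$. $\square$

### A.3 Proof of Theorem 4.1 (Minimum Covers, Normalized Model)

Part (a) follows from Theorem 4.2, since $N\ge3\sqrt d>\sqrt{2\pi d}+o(\sqrt d)$. For the upper bound in (b), repeat the argument leading to (3) with $\eta=1/6$ and $K=\lceil C(\sqrt d+L)\rceil$.

For the remaining claims, put
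$$
\rho=\min\{N^{2/d}-1,1\},\qquad k=\psi^{-1}(\rho),\qquad N_*=(1+\rho)^{d/2}=\min\{N,2^{d/2}\}.
$$
The expansion $\log(\psi(x)/x)=-1+\sum_{j\ge1}x^j/(j(j+1))$ shows that $\psi(x)/x$ increases from $1/e$ to $1$. Hence $\rho\le k\le e\rho$, and $kd$, $\rho d$ and $\log N_*$ have the same order. Fix a small $\varepsilon>0$.

**Lower bound in (b) and (c).** Here $\log N_*\gg\log d$. Put
$$
K=\lfloor(1-\varepsilon)kd\rfloor,\qquad \rho_0=(1-\varepsilon)\rho,\qquad t_0=\frac{\rho_0}{1+\rho_0}.
$$
Then $\psi(K/d)\le\rho_0$ and $(1-t_0)^{d/2}\ge N_*^{-1+\varepsilon/2}$.

Consider the caps $\{z:\langle\theta,z\rangle>\sqrt{t_0}\}$ with $\|\theta\|=1$. Consider also the sets $\{z:\|P_Vz\|^2<t_0\}$, where $P_V$ projects onto a subspace $V$ of dimension $K$. By (F4), each of these sets has measure at least $N_*^{-1+\varepsilon/3}$. (If $t_0>K/d$, use $E_K(K/d)=1$ for the second kind.) By (F5), w.h.p. each of them contains a label.

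Let $1\le|\Lambda|\le K$. Choose $V\supseteq\Lambda$ of dimension $K$ and a label $y$ with $\|P_Vy\|^2<t_0$. Almost surely any $d$ labels are linearly independent, so every $p\in\operatorname{conv}\Lambda$ is nonzero. The cap in direction $p$ contains a label $z$, and
$$
\langle p,z\rangle>\sqrt{t_0}\,\|p\|>\langle p,y\rangle .
$$
Thus $\Lambda$ does not reach $y$, and $\kappa>K$.

**Upper bound in (c): setup.** Now put $K=\lceil(1+\varepsilon)kd\rceil$.

Suppose first that $K>(1-\varepsilon)d$. Then $N\ge e^{cd}$. The probability that the origin lies outside $\operatorname{conv}\mathcal Y$ is $2^{1-N}\sum_{j<d}\binom{N-1}{j}=o(1)$ [19]. By Carathéodory's theorem and general position, some $d+1$ labels then contain the origin in the interior of their hull. That hull contains a positive multiple of every label, so $\kappa_{\rm id}\le d+1\le(1+O(\varepsilon))kd$.

Assume from now on that $K\le(1-\varepsilon)d$. Then $N=N_*$ and $\psi(K/d)\ge(1+\varepsilon)\rho$. Let $\Lambda_0=\{u_1,\dots,u_K\}$, with span $V$. By (F3), w.h.p. the matrix with these columns has singular values in $[\sigma,3]$, for a constant $\sigma=\sigma(\varepsilon)\in(0,1)$. Condition on such a $\Lambda_0$. Write each $\theta\in V$ as $\sum_ic_i(\theta)u_i$. Each linear functional $c_i$ has norm at most $1/\sigma$.

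**Many directions are flat.** Fix a small $\zeta>0$ with $e^{2\zeta}(1+\varepsilon/2)<1+\varepsilon$. Let $\nu$ be the uniform probability measure on the unit sphere of $V$. Let $F$ be the set of unit vectors $\theta\in V$ with
$$
|c_i(\theta)|\le A/\sqrt K\quad\text{and}\quad|\langle\theta,u_i\rangle|\le A/\sqrt K\qquad(i\le K).
$$
For a standard Gaussian vector $g$ in $V$, (F6) shows that all $2K$ functionals are at most $A/2$ in absolute value with probability at least $(1-2e^{-A^2\sigma^2/8})^{2K}$. Also $\Pr(\|g\|<\sqrt K/2)\le2e^{-cK}$. Considering $g/\|g\|$, we can therefore fix a constant $A$ for which $\nu(F)\ge2e^{-\zeta K}$.

**Flat directions can be imitated with nonnegative weights.** Put $v=-\sum_{i\le K}u_i$, so that $0<\|v\|\le3\sqrt K$. Put $t=L/(4d)$ and $M=\lceil\sqrt d\rceil$. Then $Mt\to\infty$, $M=o(K)$, and $t$ has the same order as $\rho$.

By (F4), each label outside $\Lambda_0$ has component at least $\sqrt t$ along $v$ with probability at least $d^{-C}N^{-1/4}$. W.h.p. there are at least $M$ such labels. Let $\Lambda_1$ consist of the first $M$, and choose $\mu>0$ so that
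$$
\mu\sum_{\lambda\in\Lambda_1}\lambda=v+\Delta,\qquad\Delta\perp v .
$$
Then $\mu\le3\sqrt K/(M\sqrt t)$.

Given all components along $v$, the orthogonal components of the labels outside $\Lambda_0$ have independent uniform directions. Apply (F1), bounding a possible term $\lambda=z$ by one. W.h.p. every label $z$ satisfies
$$
|\langle\Delta,z\rangle|\le\mu(1+C\sqrt{Mt})=o(\sqrt{K\rho}).
$$
For $\theta\in F$, the vector
$$
p_\theta=\theta+\frac{A}{\sqrt K}\Delta=\sum_{i\le K}\Big(c_i(\theta)+\frac A{\sqrt K}\Big)u_i+\frac{A\mu}{\sqrt K}\sum_{\lambda\in\Lambda_1}\lambda
$$
is a nonnegative combination of $\Lambda_0\cup\Lambda_1$. Uniformly in $\theta\in F$ and in the label $z$,
$$
\langle p_\theta,z\rangle=\langle\theta,z\rangle+o(\sqrt\rho). \tag{4}
$$

**Every label wins in some flat direction.** Put $\rho_1=(1+\varepsilon/4)\rho$, $\rho_2=(1+\varepsilon/2)\rho$ and $r_j=\sqrt{\rho_j/(1+\rho_j)}$. Then $r_2-r_1=\Omega(\sqrt\rho)$. Also $A/\sqrt K=o(r_1)$, because $K\rho$ has order $L^2/d\to\infty$.

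Let $D$ be the set of $\theta\in F$ with $|\langle\theta,z\rangle|\le r_1$ for all labels $z\notin\Lambda_0$. By (F4), a fixed $\theta\in F$ lies outside $D$ with probability at most
$$
Nd^{C}(1+\rho_1)^{-d/2}=d^Ce^{-\Omega(L)}=o(1).
$$
Markov's inequality gives $\nu(D)\ge\nu(F)/2\ge e^{-\zeta K}$ w.h.p.

For $y\notin\Lambda_0$, define $D_y\supseteq D$ by dropping the constraint for $z=y$. This set is symmetric and independent of $y$. Condition on it, and assume $\nu(D_y)\ge e^{-\zeta K}$. Its convex hull has volume at least $e^{-\zeta K}\operatorname{vol}(\mathbb B)$ in $V$. By (F7), the set
$$
Q_y=\{x\in V:\langle\theta,x\rangle\le r_2\text{ for all }\theta\in D_y\}
$$
has volume at most $e^{\zeta K}\operatorname{vol}(r_2\mathbb B)$.

The density of $P_Vy$ is proportional to $(1-\|x\|^2)_+^{(d-K-2)/2}$, which is radially nonincreasing. Since $r_2^2\le\rho_2\le K/d$, (F4) yields
$$
\Pr(P_Vy\in Q_y)\le e^{\zeta K}\Pr(Z_K\le r_2^2)\le\frac1N\Big(e^{2\zeta}\,\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^{K/2}=o(1/N).
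$$
Thus w.h.p. every $y\notin\Lambda_0$ has a direction $\theta\in F$ with $\langle\theta,y\rangle>r_2$ and $\langle\theta,z\rangle\le r_1$ for all other labels $z$. By (4), $p_\theta$ identifies $y$. Hence $\kappa_{\rm id}\le K+M=(1+\varepsilon+o(1))kd$. Letting $\varepsilon\to0$ completes the proof. $\square$

### A.4 Proof of Theorem 4.3 (Shape of the Raw Locus)

Put $T=\sqrt{dL}$. By (1), Loki maximizes
$$
S_p(z)=\langle p,z\rangle/T-\alpha(z)=\sum_iw_iS_{\lambda_i}(z).
$$
Since $1\ll L\ll d$, the moderate deviation principle [20, Theorem 3.7.1] applies to the chi-squared variable $\|z\|^2$. For fixed $a>0$, it shows that $\Pr(\alpha(z)\ge a)$ and $\Pr(\alpha(z)\le-a)$ are both $N^{-a^2+o(1)}$. For fixed $a\in(0,1)$, we therefore have w.h.p.
$$
\#\{z:\alpha(z)\ge a\}=N^{1-a^2+o(1)},\qquad\#\{z:\alpha(z)\le-a\}=N^{1-a^2+o(1)}. \tag{5}
$$
The same estimate, Gaussian tails and a union bound give, for fixed $\eta\in(0,1)$ and w.h.p.,
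$$
|\alpha(z)|\le1+\eta\quad\text{and}\quad|\langle z,z'\rangle|\le3T\qquad\text{for all labels }z\ne z'. \tag{6}
$$
In particular, all squared norms are $(1+o(1))d$. Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon<s$. Take $\eta=\varepsilon/20$.

**Part (a).** Fix an unobserved $y$ and condition on it. Write every other label as $z=g_z\,y/\|y\|+z^\perp$. The $g_z$ are independent standard normals, and they are independent of the Gaussian vectors $z^\perp$.

Let $B=\{\lambda\in\Lambda:g_\lambda\ge(s-\varepsilon/2)\sqrt L\}$. Its size is binomial, with mean at least $\sqrt d\,N^{\Omega(1)}$. By Chernoff bounds and Gaussian tails, with probability $1-o(1/N)$ we have $|B|\ge\sqrt d\,N^{\Omega(1)}$ and, for all $z\ne y$,
$$
|g_z|\le3\sqrt L,\qquad\|z^\perp\|^2\le2d,\qquad\Big|\sum_{\lambda\in B\setminus\{z\}}\langle\lambda^\perp,z^\perp\rangle\Big|\le3\sqrt{2d|B|L}.
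$$
These bounds therefore hold for all unobserved $y$ at once w.h.p. Let $p$ be the average of $B$. For $z\ne y$,
$$
\langle p,z\rangle\le9L+\frac{2d}{|B|}+3\sqrt{\frac{2dL}{|B|}}=o(T),
$$
so $S_p(z)\le1+\eta+o(1)$. If $\alpha(y)\le s-1-\varepsilon$, then
$$
S_p(y)\ge s-\varepsilon/2-o(1)-\alpha(y)\ge1+\varepsilon/2-o(1).
$$
Hence $y$ is identified.

**Part (b).** For $y\notin\Lambda$, now put
$$
B=\{\lambda\in\Lambda:\langle\lambda,y\rangle>(s+\varepsilon/2)T\},\qquad b_0=\Big\lfloor\frac{\eta}{10}\sqrt{d/L}\Big\rfloor .
$$
Call $y$ *supported* by $\Lambda$ if $|B|>b_0$. We show that a reached label of high level must be supported, and then that few labels are supported.

**The hubs score well against every label.** Let $H=\{h:\alpha(h)\le-1+\eta\}$. By (5), $|H|\to\infty$. Condition on all norms, which determine $H$ and are at most $\sqrt{2d}$ w.h.p. Condition also on one label $z$. By (F1),
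$$
\Pr\Big(\sum_{h\in H\setminus\{z\}}\langle h,z\rangle<-\eta T|H|\Big)\le2e^{-c\eta^2L|H|}=o(1/N).
$$
The omitted term $h=z$ is nonnegative. So w.h.p.
$$
\frac1{|H|}\sum_{h\in H}S_z(h)\ge1-2\eta\qquad\text{for every label }z. \tag{7}
$$

**Unsupported labels of high level are not reached.** Assume (6) and (7). Let $y\notin\Lambda$ be unsupported, with $\alpha(y)\ge s-1+\varepsilon$. Then
$$
S_\lambda(y)\le1-\varepsilon/2\quad(\lambda\in\Lambda\setminus B),\qquad S_\lambda(y)\le5\quad(\lambda\in B).
$$
Draw a competitor $Z$ uniformly from $H$ with probability $1-\eta$, and uniformly from $B$ otherwise. If $B$ is empty, draw it from $H$ alone.

By (6), $S_\lambda(z)\ge-5$ for all labels $z$, and $S_\lambda(\lambda)\ge d/(2T)-5$. Also $\eta d/(2Tb_0)\ge5$. With (7), this gives
$$
\mathbb E\,S_\lambda(Z)\ge1-8\eta+5\cdot\mathbf 1\{\lambda\in B\}>S_\lambda(y)\qquad\text{for every }\lambda\in\Lambda .
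$$
Averaging with any weights gives $\mathbb E\,S_p(Z)>S_p(y)$. Thus $y\notin\Pi(\Lambda)$.

**Few labels are supported.** Fix an index set $\Lambda$ of size at most $\sqrt d\,N^{s^2/2}$. Condition on its vectors, and assume that they satisfy (6). Fix an integer $r>24/\varepsilon^2$.

The sum of any $r$ observed vectors has squared norm $(1+o(1))rd$. If all $r$ lie in $B$, this sum has inner product greater than $r(s+\varepsilon/2)T$ with $y$. That event has probability at most $N^{-r(s+\varepsilon/2)^2/2+o(1)}$.

If $y$ is supported, at least $\binom{b_0}{r}$ of these events occur. Since $b_0\to\infty$ and $|\Lambda|/b_0\le N^{s^2/2+o(1)}$, Markov's inequality gives
$$
\Pr(y\text{ is supported})\le\Big(\frac{e|\Lambda|}{b_0}\Big)^rN^{-r(s+\varepsilon/2)^2/2+o(1)}\le N^{-r\varepsilon^2/8+o(1)}\le N^{-3}. \tag{8}
$$
These events are conditionally independent over $y\notin\Lambda$. So the probability that some such set of size $j$ satisfies (6) and supports $j$ labels is at most $N^jN^jN^{-3j}$. The sum over $j\ge1$ tends to zero. $\square$

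### A.5 Proof of Corollary 4.4 (Minimum Covers, Raw Model)

**Part (a).** The number $a$ lies in $(0,1/3]$ and solves
$$
\frac\gamma2+\frac{(1+a)^2}{2}=1-a^2 .
$$
Fix $0<\eta<a$. By Theorem 4.3(a) with $s=1+a$, a passive set of size $N^{1-a^2+o(1)}$ identifies all labels of level at most $a-\eta$. Add all remaining labels to it. By (5), this gives $\kappa_{\rm id}\le N^{1-(a-\eta)^2+o(1)}$.

Conversely, take $s=1+a-2\eta$ and any $\Lambda$ of size at most $\sqrt d\,N^{s^2/2}$. By Theorem 4.3(b), its locus contains at most $2|\Lambda|\le N^{1-a^2+o(1)}$ labels of level at least $a-\eta$. By (5), there are more such labels than that. Hence $\kappa>\sqrt d\,N^{s^2/2}$. Let $\eta\to0$ in both bounds.

**Part (b).** Apply Theorem 4.3 with $s=\sqrt{1\pm2\varepsilon}$ and tolerance $|s-1|/2$. By (5), all but $o(N)$ labels have level within $|s-1|/2$ of zero. For the second claim, note also that $2|\Lambda|=o(N)$.

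**Part (c).** Use the proof of Theorem 4.3(b) with $s=\sqrt2$ and tolerance $3/2-\sqrt2$. Apply (8) to each of the $N$ sets $\mathcal Y\setminus\{y\}$. W.h.p. no label of level at least $1/2$ is reached by the set of all other labels. Every cover must therefore contain all $N^{3/4+o(1)}$ of these labels.

By exchangeability, we may take the passive set to be uniformly random and independent of the embeddings. It contains any $j$ given labels with probability at most $(1-\varepsilon)^j$, which tends to zero here. $\square$

### A.6 Proof of Theorem 4.5 (Zero-Shot Accuracy)

Here $L=O(\log d)$. By (F1), w.h.p. $|\langle q,z\rangle|=O(\sqrt{L/d})$ for all labels $z\ne y$.

**Part (a).** For the sign classifier, Lemma A.2 gives $y$ a score of at least $(\tau-\eta)Km$. Every other label scores at most $1+2\eta Km$. Taking $\eta=\varepsilon\tau/10$ proves the positive claim.

For the negative claim, write $y=\tau q+\sqrt{1-\tau^2}\,\xi$. By rotational invariance, given $q$ and $\Lambda$ we may take $\xi$ uniform on the unit sphere of $q^\perp$. The classifier's vector $p$ depends only on $q$ and $\Lambda$.

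By (F3), Lemma A.1 applies w.h.p. with $\delta=o(1)$. Let $t$ be the best score of an observed class. By (2), w.h.p. $\tau f(q)\le1-\varepsilon/2$. By (F1), w.h.p.
$$
|\langle p,\xi\rangle|\le d^{-3/8}\|p\|\le d^{-3/8}\,t\sqrt{2K}=o(t).
$$
Therefore $\langle p,y\rangle\le(1-\varepsilon/2+o(1))t<t$.

**Part (b): reduction to one sum.** Put $g_i=\sqrt d\,\langle\lambda_i,q\rangle$ and $G=\max_ig_i$. Up to factors that are uniformly $1+o(1)$, the $g_i$ are independent standard normals. Hence, for fixed $\eta\in(0,1)$, w.h.p.
$$
G=(1+o(1))\sqrt{2\log K}=(1+o(1))\sqrt{\log d},\qquad\max_i|g_i|\le2G,
$$
$$
\Big|\sum_ig_i\Big|\le K^{2/3},\qquad\sum_ig_i^2=(1+o(1))K,\qquad\#\{i:|g_i|>\eta G\}\le K^{1-\eta^2/2}.
$$
Put $h=\beta/\sqrt d$, rescale the weights to $w_i=e^{h(g_i-G)}\in(0,1]$, and let $R=\sum_iw_ig_i$. Then $|R|=O(K)$. With $\perp$ denoting components orthogonal to $q$,
$$
\langle p,z\rangle=\frac{R}{\sqrt d}\langle q,z\rangle+\sum_iw_i\langle\lambda_i^\perp,z^\perp\rangle .
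$$
Condition on $q$, $z$ and the $g_i$. By (F1), the terms with $\lambda_i\ne z$ sum to $O(\sqrt{KL/d})=o(1)$, for all $z$ w.h.p.

It follows that $\lambda_i$ scores $w_i+o(1)$, and that unobserved labels other than $y$ score $o(1)$. The best competitor thus scores $1+o(1)$, while $y$ scores $\tau R/\sqrt d+o(1)$.

**Part (b): optimizing the temperature.** Write
$$
R=e^{-hG}\sum_ig_i+\sum_ig_i(e^{hg_i}-1)e^{-hG}.
$$
The first term is $o(K/G)$. Each summand of the second lies in $[0,|g_i|]$, so those with $|g_i|>\eta G$ also contribute $o(K/G)$. By the mean value theorem, each remaining summand lies between $hg_i^2e^{-(1+\eta)hG}$ and $hg_i^2e^{-(1-\eta)hG}$. The corresponding $g_i^2$ sum to $(1+o(1))K$.

Maximizing the upper estimate over $h\ge0$ gives
$$
R\le\frac{(1+o(1))K}{(1-\eta)eG}.
$$
At $h=1/\sqrt{\log d}$, the lower estimate gives $R\ge(1-o(1))K/(e^{1+\eta}G)$. Since $\eta$ is arbitrary, $y$ scores at most $b/e+o(1)$ at every temperature, and scores $b/e+o(1)$ at the stated one. Comparing with $1+o(1)$ proves both claims. $\square$

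## B Limitations

The results are asymptotic, and we report no experiments. Learned embeddings are clustered and anisotropic, so the independent isotropic model is a baseline and its constants need not carry over. We study exact recovery under the unmodified Fréchet rule. A method can have small squared-distance loss without a cover, and a rule that penalizes observed classes [4] is outside our lower bounds.

Two quantities remain undetermined within the model: the leading constant in Theorem 4.1(b), and the $N^{o(1)}$ factors for raw embeddings.
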